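# Lower bounds on the size of set-valued Lagrangians for approximate proper solutions of vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutiérrez, Huerga and Novo described the approximate Benson proper solutions of nearly subconvexlike problems, up to a factor 2 in the precision, through saddle points of the set-valued Lagrangian $f(x)+\lambda(g(x))B$, where $B$ is a whole base of the ordering cone. For solid ordering cones in $\mathbb R^p$, error sets bounded away from zero and positive precision, we determine how small $B$ can be when a factor $L>1$ and an arbitrary complementary slack condition are allowed. The answer is a covering number. If the error set has bounded complement in the cone, this number is finite exactly when the cone is polyhedral. If errors are measured by a strictly positive functional, it is at least $(L/(L-1))^{p-1}$. For Pareto problems with errors measured in the $\ell_r$ norm, $1<r<\infty$, its logarithm is asymptotic to $\Gamma(r+1)^{1/r}p^{1/r}/L$ as $p\to\infty$. This last value is exactly halved if sufficiency is required only for convex problems.

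## 1. Introduction

A saddle point theorem has two parts. Under convexity and a constraint qualification, each solution of a constrained problem gives a saddle point of a Lagrangian. Without convexity, each saddle point gives a solution. For approximate solutions, some precision is usually lost in passing through both parts.

Approximate saddle points were studied by Strodiot et al. [12] for scalar problems, and by Vályi [13] and Dutta and Vetrivel [3] for vector problems. Exact saddle point theorems for proper solutions in the sense of Benson [1] were given by Li [8].

Gutiérrez, Huerga and Novo [5] dealt with the $(C,\varepsilon)$-proper solutions of Gao et al. [4]. They replaced the classical Lagrangian $f(x)+\lambda(g(x))q$ by the set-valued mapping $f(x)+\lambda(g(x))B$ and obtained a bounded complementary slack condition. Under their hypotheses a $(C,\varepsilon)$-proper solution gives a proper $\varepsilon$-saddle point, which in turn gives a $(C,2\varepsilon)$-proper solution. Related duality results appear in [6], and saddle points of scalar Lagrangians for approximate Geoffrion proper solutions in [7].

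In these approximate saddle point theorems of [5], $B$ is a whole base of the ordering cone, whereas one vector is enough in the exact necessary condition [5, Theorem 4.11]. One may therefore ask whether a single vector, or a few, could replace the base. To our knowledge no lower bound on the size of $B$ has been given.

This paper has two aims, both for solid cones in $\mathbb R^p$, $\varepsilon>0$ and $0\notin\operatorname{cl}C$. The first is to identify the least size of $B$ that is compatible with a loss of precision $L>1$, whatever complementary slack condition is used. It equals a covering number (Theorem 3.3). If the complement of $C$ in the cone is bounded, no finite size suffices unless the cone is polyhedral. For the error sets $C_\mu$ of [5], keeping the factor 2 requires at least $2^{p-1}$ vectors for every cone, and exactly that many for the cone over a cube. An exponential lower bound for these error sets remains when only linear programs are considered.

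The second aim is to evaluate the least size for Pareto problems with errors measured in an $\ell_r$ norm. For $1<r<\infty$ we find the exact asymptotics of its logarithm. We also prove that requiring sufficiency only for convex problems replaces the size by its square root, on the logarithmic scale (Theorem 4.2).

Section 2 fixes the notation and formulates the question. Section 3 contains the covering formula and the lower bounds. Section 4 treats Pareto problems, and Section 5 gives the conclusions.

## 2. Preliminaries

Throughout, $p\ge2$ and $D\subset\mathbb R^p$ is a closed convex pointed cone with nonempty interior. We write $y\le y'$ if $y'-y\in D$, and $\operatorname{cone}A=\bigcup_{\alpha\ge0}\alpha A$. The number of elements of $A$ is $|A|\in\mathbb N\cup\{\infty\}$. The set of linear functionals that are positive on $D\setminus\{0\}$ is $D^{s+}$. For $\mu\in D^{s+}$ and $a\ge0$ let
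$$B_\mu=\{d\in D:\mu(d)=1\},\qquad C_\mu(a)=\{d\in D:\mu(d)>a\},\qquad C_\mu=C_\mu(1).$$
We fix a nonempty *error set* $C\subset D$ with $0\notin\operatorname{cl}C$. Every $\mu\in D^{s+}$ has a positive infimum on $C$, and we put
$$D^{s+}_C=\{\mu\in D^{s+}:\inf\nolimits_C\mu=1\}.$$

We consider the problems
$$\min f(x)\quad\text{subject to}\quad x\in S=\{x\in X:g(x)\in-K\}.\tag{P}$$
Here $X$ is a nonempty set, $f:X\to\mathbb R^p$, $g:X\to Z$, and $K$ is a proper closed convex cone with nonempty interior in a locally convex Hausdorff space $Z$. Its positive polar cone is $K^+$.

Problem (P) is *convex* if $X$ is a convex set, $f$ is $D$-convex and $g$ is $K$-convex. It is *linear* if $X$ is a polyhedron, $f$ and $g$ are affine, $Z=\mathbb R$ and $K=\mathbb R_+$. The precision $\varepsilon$ is always positive.

**Definition 2.1** ([4,5]). A point $x_0\in S$ is a $(C,\varepsilon)$-proper solution of (P), written $x_0\in\operatorname{Be}(f,S,C,\varepsilon)$, if
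$$\operatorname{cl\,cone}(f(S)+\varepsilon C-f(x_0))\cap(-D)=\{0\}.$$

We say that **(H)** holds at $(x_0,\varepsilon)$ if $g(X)\cap(-\operatorname{int}K)\ne\emptyset$ and the sets
$$\operatorname{cl\,cone}(f(S)-f(x_0)+\varepsilon C),\qquad \operatorname{cl\,cone}\big((f-f(x_0),g)(X)+\varepsilon C\times K\big)$$
are convex. These are the Slater and near subconvexlikeness hypotheses of [5]. We use the following multiplier rule, which is [5, Theorem 3.8] in the form of inequality (13) of its proof.

**Theorem 2.2.** If $x_0\in\operatorname{Be}(f,S,C,\varepsilon)$ and (H) holds at $(x_0,\varepsilon)$, there are $\mu\in D_C^{s+}$ and $\lambda\in K^+$ such that
$$\mu(f(x))+\lambda(g(x))\ge\mu(f(x_0))-\varepsilon,\qquad\forall x\in X.\tag{1}$$

**Definition 2.3** ([5]). Let $B,E\subset D\setminus\{0\}$ be nonempty and let $\Phi_B(x,\lambda)=f(x)+\lambda(g(x))B$. A pair $(x_0,\lambda)\in X\times K^+$ is a *proper $\varepsilon$-saddle point* of $\Phi_B$ with respect to $E$ if
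$$\operatorname{cl\,cone}\big(\Phi_B(X,\lambda)+\varepsilon E-\Phi_B(x_0,\lambda)\big)\cap(-D)=\{0\},\tag{2}$$
$$\big(\Phi_B(x_0,K^+)-\Phi_B(x_0,\lambda)\big)\cap\varepsilon E=\emptyset.\tag{3}$$

For feasible points, (3) is a complementary slack condition. We do not want the lower bounds to depend on its particular form, so we allow any condition on the slack.

**Definition 2.4.** A *rule* is a set $\mathcal R$ of triples $(B,E,t)$, where $B,E\subset D\setminus\{0\}$ are nonempty and $t\ge0$. Its *size* is the supremum of $|B|$ over its triples. It *accepts* $x_0\in S$ with precision $\varepsilon$ if there are $(B,E,t)\in\mathcal R$ and $\lambda\in K^+$ satisfying (2) and $\lambda(g(x_0))=-\varepsilon t$.

Given $L>1$, we call $\mathcal R$ a *$(C,L)$-rule* if, for every problem (P) and every $\varepsilon>0$:

- **(R1)** each $x_0\in\operatorname{Be}(f,S,C,\varepsilon)$ at which (H) holds is accepted with precision $\varepsilon$;
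- **(R2)** each point accepted with precision $\varepsilon$ belongs to $\operatorname{Be}(f,S,C,L\varepsilon)$.

The least size of a $(C,L)$-rule is $N(C,L)$. We write $N_{\rm cvx}(C,L)$ for the least size when (R2) is required only for convex problems, and $N_{\rm lin}(C,L)$ when both (R1) and (R2) are required only for linear problems. Thus
$$N_{\rm lin}(C,L)\le N_{\rm cvx}(C,L)\le N(C,L).$$

**Remark 2.5.** (a) Let $x_0\in S$ and $\lambda(g(x_0))=-\varepsilon t$. Then (3) is equivalent to
$$(tB-\operatorname{cone}B)\cap E=\emptyset.\tag{4}$$
Indeed, if $t>0$ the numbers $\lambda'(g(x_0))$, $\lambda'\in K^+$, fill $(-\infty,0]$, and if $t=0$ both conditions hold. So each family of pairs $(B,E)$ defines, through (4), a rule that accepts exactly the feasible points giving a proper $\varepsilon$-saddle point for some pair in the family. We call such rules *standard*.

(b) By [5, Theorem 4.10 and Corollary 4.15], the pairs $(B_\mu,C_\mu)$, $\mu\in D_C^{s+}$, define a standard $(C,2)$-rule. Its size is infinite. As in that rule, the triple used in Definition 2.4 may depend on the problem and on the point.

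## 3. Finite-valued Lagrangians

We begin with a criterion for checking (2) and a family of linear problems that determines the multipliers.

**Lemma 3.1.** Let $W_1,\dots,W_n\subset\mathbb R^p$ be closed convex cones with $W_j\cap(-D)=\{0\}$. Then each $W_j+D$ is closed, and $\operatorname{cl\,cone}Q\cap(-D)=\{0\}$ for every nonempty $Q\subset\bigcup_j(W_j+D)$.

**Proof.** Closedness follows from [9, Corollary 9.1.2]. If $w+d=-d'$ with $w\in W_j$ and $d,d'\in D$, then $w=0$, and $d'=0$ because $D$ is pointed. So the union is a closed cone meeting $-D$ only at $0$. □

For $\mu\in D_C^{s+}$ and $0<s\le a$, let $P(\mu,a,s)$ denote the following linear problem with a marked feasible point:
$$X=\{(y,z)\in\mathbb R^p\times\mathbb R:\mu(y)+z\ge-a\},\quad f(y,z)=y,\quad g(y,z)=z,\quad x_0=(0,-s).$$

**Lemma 3.2.** The following statements hold for $P(\mu,a,s)$.

(a) $x_0\in\operatorname{Be}(f,S,C,\delta)$ if and only if $\delta\ge a$. If $a=1$, then (H) holds at $(x_0,1)$.

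(b) Condition (2) holds with $\varepsilon=1$ if and only if $\lambda B\subset B_\mu$ and $\mu\ge a-s$ on $E$.

**Proof.** (a) We have $f(S)=\{\mu\ge-a\}$. Hence $f(S)+\delta C$ lies between $\{\mu>\delta-a\}$ and $\{\mu\ge\delta-a\}$, which gives the equivalence. For $a=1$, the two sets in (H) are the half-spaces $\mu(y)\ge0$ and $\mu(y)+z\ge0$, and $g(x_0)<0$.

(b) For $b\in B$ and $z\in\mathbb R$, the set $\Phi_B(X,\lambda)$ contains the half-space $\{\mu\ge-a+z(\lambda\mu(b)-1)\}$. If $\lambda\mu(b)\ne1$, these half-spaces cover $\mathbb R^p$ and (2) fails. If $\lambda B\subset B_\mu$, then
$$\Phi_B(X,\lambda)-\Phi_B(x_0,\lambda)=\{\mu\ge s-a\},$$
and (2) holds exactly when $\mu\ge a-s$ on $E$. □

Applying the lemma to $P(\mu,1,1)$, where $t=\lambda$, we see that a rule $\mathcal R$ satisfying (R1) for linear problems has the following property:
$$\text{for each }\mu\in D_C^{s+}\text{ there is }(B,E,t)\in\mathcal R\text{ with }tB\subset B_\mu.\tag{5}$$

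**Theorem 3.3.** For every $L>1$,
$$N(C,L)=\sup_{\mu\in D_C^{s+}}\ \min\{|B|:\ B\subset B_\mu,\ LC\subset B+D\}.\tag{6}$$
If $L\ge2$, this size is attained by a standard rule.

**Proof.** *Lower bound.* Let $\mathcal R$ be a $(C,L)$-rule of finite size and let $\mu\in D_C^{s+}$. Take $(B,E,t)$ as in (5) and put $A=tB$. It suffices to prove that $LC\subset A+D$.

Suppose that $Lc\notin A+D$ for some $c\in C$, and fix $q\in\operatorname{int}D$. As $A$ is finite and $D$ is closed, there is $\eta\in(0,1)$ such that $y=Lc+\eta q$ satisfies
$$b'-\eta b-y\notin-D,\qquad\forall b,b'\in A.\tag{7}$$
Consider the problem with $Z=\mathbb R$, $K=\mathbb R_+$ and
$$X=-y+D,\qquad f(x)=x,\qquad g(x)=\min\{-\mu(x)-1,\,-\eta\},\qquad x_0=0.\tag{8}$$
Here $S=X$ and $g(x_0)=-1$. Take $\lambda=t$ and $\varepsilon=1$. The elements of $\Phi_B(X,\lambda)+E-\Phi_B(x_0,\lambda)$ have the form
$$x+g(x)b+b'+e,\qquad x\in X,\quad b,b'\in A,\quad e\in E.$$
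If $g(x)=-\mu(x)-1$, such an element lies in $\{\mu\ge0\}$. Otherwise it lies in $(b'-\eta b-y)+D$. By (7) and Lemma 3.1, condition (2) holds, so $x_0$ is accepted with precision 1. However,
$$f(-y)+Lc-f(x_0)=-\eta q\in-D\setminus\{0\},$$
which contradicts (R2).

*Upper bound.* For each $\mu\in D_C^{s+}$ choose a set $B^\mu$ attaining the minimum in (6). Let $a(t)$ satisfy $1-t\le a(t)\le L-t$ for $t\in[0,1]$, and put
$$\mathcal R=\{(B^\mu,C_\mu(a(t)),t):\ \mu\in D_C^{s+},\ 0\le t\le1\}.\tag{9}$$

To prove (R1), take $\mu,\lambda$ from Theorem 2.2. By (1) at $x=x_0$, the number $t=-\lambda(g(x_0))/\varepsilon$ lies in $[0,1]$. By (1) again, $\mu$ is at least $\varepsilon(-1+a(t)+t)\ge0$ on
$$\Phi_{B^\mu}(X,\lambda)+\varepsilon C_\mu(a(t))-\Phi_{B^\mu}(x_0,\lambda).$$
Hence (2) holds. This argument uses only that $B^\mu$ is a nonempty subset of $B_\mu$.

To prove (R2), let $x_0$ be accepted through a triple in (9) and a multiplier $\lambda$. Given $x\in S$ and $c\in C$, choose $b\in B^\mu$ with $b\le Lc$ and set
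$$e=Lc-tb-\varepsilon^{-1}\lambda(g(x))b.$$
Then $e\in D$ and $\mu(e)\ge L-t\ge a(t)$, so $e\in\operatorname{cl}C_\mu(a(t))$. Moreover,
$$f(x)+L\varepsilon c-f(x_0)=[f(x)+\lambda(g(x))b]+\varepsilon e-[f(x_0)+\lambda(g(x_0))b].$$
Thus $f(S)+L\varepsilon C-f(x_0)$ is contained in the closed cone in (2), and (R2) follows.

If $L\ge2$ we may take $a(t)=1$. For the pair $(B^\mu,C_\mu)$, condition (4) means $t\le1$, so the rule is then standard. □

**Remark 3.4.** (a) Problem (8) satisfies (H) at $(x_0,1)$. Indeed, $g<0$ and $y-c\in\operatorname{int}D$, so $X+c$ and $(X+c)\times[-\eta,\infty)$ are neighbourhoods of the origin. Both cones in (H) are therefore whole spaces. Hence (6) is unchanged if (R2) is required only under the hypotheses of [5].

(b) Problems $P(\mu,1,1)$ and (8) share the values of $\varepsilon$, $\lambda$, $f(x_0)$ and $g(x_0)$. So the lower bound also holds if the slack condition may depend on these data. Both problems have one real constraint, for which every positive operator multiplier has the form $z\mapsto zd$, $d\in D$. Passing to operator multipliers therefore does not help.

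(c) The choice $a(t)=1-t$ shares the error between the Lagrangian and the slack. This idea comes from the scalar theory [12].

The restriction $L\ge2$ for standard rules cannot be removed.

**Proposition 3.5.** If $L<2$, there is no standard $(C,L)$-rule of any size.

**Proof.** Consider a standard $(C,L)$-rule, $\mu\in D_C^{s+}$ and $0<s<1$. By (R1) and Lemma 3.2 for $P(\mu,1,s)$, its family contains a pair $(B,E)$ such that $\mu\ge1-s$ on $E$ and $\lambda B\subset B_\mu$ for some $\lambda>0$.

Take $0<s'<1-s$ and $a=1-s+s'$. In $P(\mu,a,s')$, the same $B,E,\lambda$ satisfy (2) with $\varepsilon=1$. They also satisfy (4), because $t=\lambda s'$ and $\mu\le s'$ on $tB-\operatorname{cone}B$. Now (R2) and Lemma 3.2(a) give $L\ge a$, and $a$ can be arbitrarily close to 2. □

Next we consider error sets with bounded complement in $D$. These are singled out in [5, Remark 4.8(d)] because they give bounded slack conditions, and they include every $C_\mu$.

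**Corollary 3.6.** Suppose that $D\setminus C$ is bounded and $L>1$. Then $N(C,L)$ is at least the number of extreme rays of $D$, and it is finite if and only if $D$ is polyhedral.

**Proof.** Each extreme ray of $D$ contains a point $y\in LC$. If $y=b+d$ with $b\in B_\mu$ and $d\in D$, then $b$ lies on that ray. So every set $B$ in (6) meets every extreme ray. In particular, $D$ is polyhedral if $N(C,L)$ is finite.

Conversely, suppose that $D$ has $m$ extreme rays, and let $v_1,\dots,v_m$ be the vertices of $B_\mu$. Put $k=\lceil m/(L-1)\rceil$ and let $B$ consist of the points $\sum_i(k_i/k)v_i$, where the $k_i$ are nonnegative integers with sum $k$. Each $y\in LC$ can be written as $\sum_iy_iv_i$ with $y_i\ge0$ and $\sum_iy_i\ge L$. Since $\sum_i\lfloor ky_i\rfloor\ge kL-m\ge k$, we get $y\in B+D$. Finally, $|B|\le(k+1)^m$ for every $\mu$. □

**Remark 3.7.** (a) Under the hypothesis of Corollary 3.6, single-valued Lagrangians never suffice. For the Lorentz cone with $p\ge3$, no finite size suffices, however large $L$ is. In contrast, (6) gives $N(q+D,L)=1$ for $q\in D\setminus\{0\}$.

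(b) The grid in the proof is the lattice covering of the simplex used in [15].

For convex problems, condition (2) can also be applied at the points between $x_0$ and a competitor. As a result, pairs of elements of $B$ become useful.

**Theorem 3.8.** Let $L>1$ and let $n$ be a positive integer.

(a) If $N_{\rm lin}(C,L)\le n$, then for each $\mu\in D_C^{s+}$ there is $A\subset B_\mu$ with $|A|\le n$ and
$$LC\subset\bigcup_{b,b'\in A}\big(b'+\mathbb R_+(b'-b)+D\big).\tag{10}$$

(b) Suppose that for each $\mu\in D_C^{s+}$ there is $B^\mu\subset B_\mu$ with $|B^\mu|\le n$ and the following property. For every $y\in LC$ there are $b,b'\in B^\mu$, $v\in B_\mu$ and $s\in(0,1]$ such that
$$v\le y,\qquad b'=sv+(1-s)b,\qquad s\mu(y)\ge1.\tag{11}$$
Then $N_{\rm cvx}(C,L)\le n$.

**Proof.** (a) Take $(B,E,t)$ as in (5) and $A=tB$. The union in (10) is closed by Lemma 3.1, since $\mu(b'-b)=0$. If (10) fails, there are therefore $c\in C$ and $L'>L$ such that $y=L'c$ lies outside this union. Consider the linear problem
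$$X=[0,1],\qquad f(x)=-xy,\qquad g(x)=x-1,\qquad x_0=0,$$
with $\lambda=t$ and $\varepsilon=1$. The elements of $\Phi_B(X,\lambda)-\Phi_B(x_0,\lambda)$ are
$$x(b'-y)+(1-x)(b'-b),\qquad x\in[0,1],\quad b,b'\in A.$$
They lie in the closed convex cones $W_{b,b'}=\mathbb R_+(b'-y)+\mathbb R_+(b'-b)$.

Suppose that $\beta(b'-y)+\alpha(b'-b)=-d$ with $\alpha,\beta\ge0$ and $d\in D\setminus\{0\}$. Applying $\mu$ shows that $\beta>0$. Then $y=b'+(\alpha/\beta)(b'-b)+d/\beta$, contrary to the choice of $y$. Hence $W_{b,b'}\cap(-D)=\{0\}$, and $x_0$ is accepted by Lemma 3.1. But $f(1)+Lc=(L-L')c\in-D\setminus\{0\}$, which contradicts (R2).

(b) Use the rule (9) with $a(t)=1-t$. We have already proved (R1). Let $x_0$ be accepted in a convex problem, and let $x\in S$ and $y\in LC$. Take $b,b',v,s$ as in (11) and put $x_s=(1-s)x_0+sx$. By convexity,
$$d=(1-s)f(x_0)+sf(x)-f(x_s)\in D,\qquad\beta=-(1-s)\varepsilon t-\lambda(g(x_s))\ge0.$$
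The vector $e=s(y-tv)+\varepsilon^{-1}(d+\beta b)$ belongs to $D$ and satisfies $\mu(e)\ge1-t$. So $e\in\operatorname{cl}C_\mu(1-t)$. By (11),
$$s\big(f(x)+\varepsilon y-f(x_0)\big)=[f(x_s)+\lambda(g(x_s))b]+\varepsilon e-[f(x_0)+\lambda(g(x_0))b'].$$
Thus $f(S)+L\varepsilon C-f(x_0)$ lies in the closed cone in (2), which proves (R2). □

We now turn these covering conditions into numerical bounds. Below, $\operatorname{vol}$ denotes $(p-1)$-dimensional volume.

**Theorem 3.9.** Suppose that $C$ is a Borel set. Let $L,M>1$, $\mu\in D_C^{s+}$ and $\alpha=\operatorname{vol}(LC\cap MB_\mu)/\operatorname{vol}(MB_\mu)$. Then
$$N(C,L)\ge\alpha\Big(\frac M{M-1}\Big)^{p-1},\qquad N_{\rm lin}(C,L)^2\ge\frac\alpha{p-1}\Big(\frac M{M-1}\Big)^{p-2}.$$

**Proof.** For $b\in B_\mu$, the set $b+D$ meets $\{\mu=M\}$ in $b+(M-1)B_\mu$. Comparing volumes in (6) gives the first inequality.

Each set in the union (10) meets $\{\mu=M\}$ inside a cylinder $b'+\mathbb Ru+(M-1)B_\mu$, where $u\in\ker\mu$ is a unit vector. Let $\ell$ be the greatest length of a chord of $B_\mu$ parallel to $u$. Let $\omega$ be the $(p-2)$-dimensional volume of the orthogonal projection of $B_\mu$ along $u$, with $\omega=1$ if $p=2$.

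By Fubini's theorem, the cylinder meets $MB_\mu$ in volume at most $M\ell(M-1)^{p-2}\omega$. The chord length is a nonnegative concave function on the projection, so $\operatorname{vol}B_\mu\ge\ell\omega/(p-1)$. Hence each cylinder covers at most a fraction $(p-1)((M-1)/M)^{p-2}$ of $MB_\mu$. There are at most $|A|^2$ cylinders, and the second inequality follows. □

**Corollary 3.10.** Let $\mu_0\in D^{s+}$, let $C$ be $C_{\mu_0}$ or its closure, let $L>1$, and put $\rho=L/(L-1)$. Then
$$N(C,L)\ge\rho^{p-1},\qquad N_{\rm lin}(C,L)\ge\frac{\rho^{(p-2)/2}}{\sqrt{p-1}}.$$
The first inequality is an equality if $\rho$ is an integer, $D=\{y:0\le y_i\le y_p\ \text{for } i<p\}$ and $\mu_0(y)=y_p$. In particular, $N(C,2)\ge2^{p-1}$, and this bound is attained in every dimension.

**Proof.** In Theorem 3.9, take $\mu=\mu_0$ and $M>L$, so that $\alpha=1$, and let $M\downarrow L$.

For the stated cone, put $B=\{0,L-1,\dots,(\rho-1)(L-1)\}^{p-1}\times\{1\}$. Since $(\rho-1)(L-1)=1$, we have $B\subset B_{\mu_0}$. The cubes $b+(L-1)B_{\mu_0}$, $b\in B$, tile $LB_{\mu_0}$, so $LC\subset B+D$. Any $\mu\in D_C^{s+}$ is at least 1 on $B_{\mu_0}$. Therefore $b/\mu(b)\le b$, and the $\rho^{p-1}$ points $b/\mu(b)$ are admissible in (6). □

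## 4. Pareto problems

In this section $D=\mathbb R^p_+$, $\Delta=\{y\in D:\|y\|_1=1\}$ and
$$C^r=\{y\in\mathbb R^p_+:\|y\|_r\ge1\}.$$
These are the error sets of [5, Remark 4.8(d)] for the $\ell_r$ norms. Here $D^{s+}_{C^r}=\{\mu:\min_i\mu_i=1\}$.

Given such a $\mu$ and $v\in D\setminus\{0\}$, we write $\hat v=v/\mu(v)\in B_\mu$. We have $\hat v\le v$ whenever $\mu(v)\ge1$, and in particular whenever $\|v\|_1\ge1$. For a nonempty index set $A$, its indicator vector is $\mathbf 1_A$, and $u_A=\mathbf 1_A/|A|$.

We need the usual random construction of Turán systems (see [11] for a survey of these systems).

**Lemma 4.1.** Let $m,n$ be positive integers and let $k$ be a real number with $m<k\le n$. An $n$-element set has a family of at most $2n(n/(k-m))^m$ subsets of size $m$ such that every subset with at least $k$ elements contains a member of the family.

**Proof.** A uniformly random $m$-subset lies in a given set of at least $k$ elements with probability at least $\pi=((k-m)/n)^m$. After $\lceil n/\pi\rceil$ independent choices, the probability that some such set contains none of them is at most $2^ne^{-n}<1$. □

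**Theorem 4.2.** Fix $1<r<\infty$ and $L>1$, and let $\gamma=\Gamma(r+1)^{1/r}$. Then
$$\lim_{p\to\infty}\frac{\ln N(C^r,L)}{p^{1/r}}=\frac\gamma L,\qquad
\lim_{p\to\infty}\frac{\ln N_{\rm cvx}(C^r,L)}{p^{1/r}}=\lim_{p\to\infty}\frac{\ln N_{\rm lin}(C^r,L)}{p^{1/r}}=\frac\gamma{2L}.$$

**Proof.** Fix $\eta>0$. Throughout, $p$ is large in terms of $r,L,\eta$, and all asymptotic estimates are uniform in the other variables.

*Step 1: lower bounds.* Let $\xi$ have independent exponential coordinates of mean 1, so that $\mathbb E\xi_i^r=\gamma^r$. Take $M=(1+\eta)Lp^{1-1/r}/\gamma$. The vector $M\xi/\|\xi\|_1$ is uniformly distributed on $M\Delta$. By the law of large numbers, its $\ell_r$ norm tends to $(1+\eta)L$ in probability.

Thus $\alpha\to1$ in Theorem 3.9 with $\mu=(1,\dots,1)$. Since $M/(M-1)\ge e^{1/M}$, both $\ln N(C^r,L)$ and $2\ln N_{\rm lin}(C^r,L)$ are at least
$$\frac pM-O(\ln p)=\frac{\gamma\,p^{1/r}}{(1+\eta)L}-O(\ln p).$$

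*Step 2: parameters for the upper bounds.* Put
$$R=\frac{(1+\eta)(\gamma+\eta)}L\,p^{1/r},\qquad\kappa=\lfloor p^{1/(2r)}\rfloor,\qquad L_p=L-\frac\kappa p-2\kappa^{1/r-1}.$$
Then $L_p\to L$. For $\kappa<k\le p$ define
$$\ell_k=\eta+\ln\frac pk,\qquad R_k=\begin{cases}R/2,&k<p/\ln p,\\ R,&k\ge p/\ln p,\end{cases}\qquad m_k=\Big\lfloor\min\Big\{\frac k{\ln p},\frac{R_k}{\ell_k}\Big\}\Big\rfloor.$$
We claim that
$$\|(1/m_k)_{k>\kappa}\|_r\le L_p.\tag{12}$$
Since $\min_km_k\to\infty$, we have $1/m_k\le(1+o(1))(\ln p/k+\ell_k/R_k)$. The vector $(\ln p/k)_{k>\kappa}$ has $\ell_r$ norm $o(1)$. Also, for $0<\delta\le1$,
$$\sum_{\kappa<k\le\delta p}\ell_k^r\le p\int_0^\delta\Big(\eta+\ln\frac1u\Big)^rdu.$$
The right-hand side is $o(p)$ for $\delta=1/\ln p$. For $\delta=1$ it is at most $p(\eta+\gamma)^r$, by Minkowski's inequality. Hence the norm in (12) is at most $L/(1+\eta)+o(1)$, which proves the claim.

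*Step 3: decomposition of a point of $LC^r$.* Let $y\ge0$ with $\|y\|_r\ge L$, and select $\kappa$ largest coordinates of $y$. Form $h\le y$ by replacing each selected coordinate $y_i$ by $\lfloor p\min\{y_i,1\}\rfloor/p$, and the other coordinates by zero. There are at most $(p+1)^{2\kappa}=e^{o(R)}$ possible vectors $h$. Put $a=\|h\|_1$.

Suppose that $a<1$. Then the selected coordinates of $y$ are smaller than 1 and have sum at most $a+\kappa/p\le2$. Let $z$ be obtained from $y$ by setting them equal to zero, and let $z_1^*\ge\dots\ge z_p^*$ be the coordinates of $z$ in decreasing order. Each of these is at most $2/\kappa$, so the triangle inequality gives
$$\|(z_k^*)_{k>\kappa}\|_r\ge L_p-a.$$
By (12), $z_k^*\ge(1-a/L_p)/m_k$ for some $k>\kappa$. Thus there is a set $U$ of $k$ indices, disjoint from the support of $h$, such that
$$y_i\ge\frac{\max\{1-a,\,c_0\}}{m_k}\quad\text{for } i\in U,\qquad\text{where } c_0=\frac{L-1}{2L}.\tag{13}$$

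*Step 4: upper bound for $N$.* Since $m_k\le k/\ln p$, we have $p/(k-m_k)\le e^{\ell_k}$. Lemma 4.1 gives a family $\mathcal T_k$ of at most $2pe^{R_k}$ sets of size $m_k$ such that every set of $k$ indices contains one of them.

If $a\ge1$, put $v=h$. Otherwise choose $A\in\mathcal T_k$ with $A\subset U$, and put $v=h+(1-a)u_A$. In both cases $v\le y$ and $\|v\|_1\ge1$, so $\hat v\le y$ for every $\mu\in D^{s+}_{C^r}$. At most $e^{R+o(R)}$ vectors $v$ occur. By (6),
$$\ln N(C^r,L)\le R+o(R).$$

*Step 5: upper bound for $N_{\rm cvx}$.* Fix $\mu\in D^{s+}_{C^r}$ and let $I=\{i:\mu_i\le\ln p\}$. We construct a set $B^\mu$ for Theorem 3.8(b). If $B^\mu$ contains a vector below $y$, then (11) holds with $s=1$.

For the points $y$ with $a\ge1$ or $k<p/\ln p$, we include the vectors $\hat v$ of Step 4. There are at most $e^{R/2+o(R)}$ of them. It remains to treat $a<1$ and $k\ge p/\ln p$. Write $m=m_k$, so that $m\le R/\ell_k\le R/\eta$.

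*Case 1: $|U\setminus I|\ge p/\ln^2p$.* Let $j=\lceil m/\ln p\rceil$. By Lemma 4.1 we can choose a $j$-element set $A\subset U\setminus I$ from a family depending only on $k$, of size at most $2p(2\ln^2p)^j=e^{o(R)}$. The vector $v=h+(1-a)\mathbf 1_A/m$ satisfies $v\le y$ by (13), and
$$\mu(v)\ge a+(1-a)\frac{j\ln p}m\ge1.$$
We include all these vectors $\hat v$. Their number is $e^{o(R)}$.

*Case 2: $|U\setminus I|<p/\ln^2p$.* Then $|U\cap I|\ge k(1-1/\ln p)$. Independently of $y$, divide $I$ into blocks of size $n=\lfloor p/\ln^3p\rfloor$ and a remainder of size less than $n$.

After removing the remainder and a block containing the most points of $U$, at least $k(1-2/\ln p)$ points of $U\cap I$ are left in at most $p/n$ blocks. Hence there are two different blocks $T,T'$, each containing at least
$$k'=(1-2/\ln p)\,kn/p$$
points of $U$. Put $j=\lceil m/2\rceil$. Since $j=O(p^{1/r})=o(k')$, we have $n/(k'-j)\le e^{\ell_k}$. For each block and each $k$, fix a family of $j$-element subsets given by Lemma 4.1 with parameters $j,k',n$. Its size is at most
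$$2ne^{j\ell_k}\le2ne^{R/2+\ell_k}=e^{R/2+o(R)}.$$
From these families choose $A\subset U\cap T$ and $A'\subset U\cap T'$, and put
$$v=h+(1-a)u_{A\cup A'},\qquad b=h+(1-a)u_{T\setminus A},\qquad b'=h+(1-a)u_{T\cup A'}.$$
We include $\hat b$ and $\hat b'$ in $B^\mu$. The vector $b$ does not depend on $A'$, and $b'$ does not depend on $A$. So at most $e^{R/2+o(R)}$ vectors are added.

By (13), $\hat v\le v\le y$. The set $T\cup A'$ is the disjoint union of $A\cup A'$ and $T\setminus A$. Therefore $b'=s_0v+(1-s_0)b$, where $s_0=2j/(n+j)\ge m/(2n)$. Consequently
$$\hat b'=s\hat v+(1-s)\hat b,\qquad s=s_0\,\mu(v)/\mu(b')\in(0,1).$$
As $T\cup T'\subset I$, we have $\mu(b')\le\mu(h)+(1-a)\ln p\le\mu(v)\ln p$. Also $\mu(y)\ge c_0k/m$ by (13). Hence
$$s\mu(y)\ge\frac m{2n\ln p}\cdot\frac{c_0k}m\ge\frac{c_0\ln p}2\ge1,$$
and (11) holds.

Theorem 3.8(b) now gives $\ln N_{\rm cvx}(C^r,L)\le R/2+o(R)$. Since $N_{\rm lin}\le N_{\rm cvx}$ and $\eta$ is arbitrary, the theorem follows. □

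**Remark 4.3.** For Euclidean errors and the factor $L=2$ of [5], the least size is $\exp((1+o(1))\sqrt{p/2})$. For $r=\infty$, the unit vectors in (6) together with Corollary 3.6 give $N(C^\infty,L)=p$.

For completeness, we check that at the other endpoint, $r=1$, the first bound of Corollary 3.10 has the right exponential order.

**Proposition 4.4.** Let $L>1$ and $\rho=L/(L-1)$. Then
$$\rho^{p-1}\le N(C^1,L)\le1+e\,p^2\rho^{p-1}\ln\big(e(\rho p+1)\big).$$

**Proof.** The lower bound is contained in Corollary 3.10. Put $M=L-(L-1)/p$. For a nonempty index set $I$, let $\sigma_I$ be the uniform probability on the face $\Delta_I$ of $\Delta$ spanned by the corresponding unit vectors. Define $\sigma=\sum_I(M-1)^{1-|I|}\sigma_I$. Its total mass is
$$\sum_{j=0}^{p-1}\Big(\frac M{M-1}\Big)^j\le ep\rho^{p-1}.$$

We claim that $\sigma\{b:b\le y\}\ge1$ whenever $y\ge0$ and $\|y\|_1\ge M$. We may assume $\|y\|_1=M$. Let $\xi_i$ be independent exponential variables of mean 1. Let $u>0$ solve $\sum_i(y_i-u\xi_i)^+=1$, and put $J=\{i:y_i>u\xi_i\}\neq\emptyset$.

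Fix $I$, and let $k=|I|$ and $w=\sum_{i\in I}y_i-1\le M-1$. The event $J=I$ has probability zero unless $w>0$, so assume $w>0$. The sum $G=\sum_{i\in I}\xi_i$ has the gamma distribution of shape $k$. It is independent of $\theta=(\xi_i/G)_{i\in I}$, which is uniform on $\Delta_I$. If $J=I$, then $u=w/G$, and so
$$w\theta_i\le y_i\quad(i\in I),\qquad\qquad\xi_i\ge y_iG/w\quad(i\notin I).$$
These two events are independent. The substitution $b_i=y_i-w\theta_i$ shows that the first has probability $w^{1-k}\sigma_I\{b\le y\}$. The second has probability $\mathbb Ee^{-G(M-1-w)/w}=(w/(M-1))^k$. Thus
$$\mathbb P(J=I)\le(M-1)^{1-k}\sigma_I\{b\le y\},$$
and summing over $I$ proves the claim.

Round the coordinates of each point of $L\Delta$ down to multiples of $(L-1)/p^2$. The rounded points have sum at least $M$, and their number is at most $\binom{\lfloor\rho p^2\rfloor+p}{p}\le(e(\rho p+1))^p$. Choose $n$ independent points with law $\sigma/\sigma(\Delta)$. The probability that some rounded point dominates none of them is at most
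$$(e(\rho p+1))^p\exp\big(-n/(ep\rho^{p-1})\big).$$
This is less than 1 if $n>ep^2\rho^{p-1}\ln(e(\rho p+1))$. We obtain $B\subset\Delta$ of the stated size with $LC^1\subset B+D$. The points $\hat b$, $b\in B$, are admissible in (6) for every $\mu$. □

**Remark 4.5.** Proposition 4.4 concerns coverings of a simplex by smaller homothetic copies, which are studied in connection with Hadwiger's problem (see [2,15]). We claim no novelty for that geometric problem, and give a direct proof because (6) restricts the translation vectors to $\Delta$. Random covering combined with a finite net goes back to Rogers [10]. The role of exponential variables is suggested by their one-sided rate–distortion function [14].

## 5. Conclusions

For solid cones in $\mathbb R^p$ and positive precision, the set-valued character of the Lagrangian of [5] cannot be removed when $D\setminus C$ is bounded. The base can then be replaced by sets of bounded finite size exactly when $D$ is polyhedral. The factor 2 is optimal for the saddle point notion of [5], and keeping it for the error sets $C_\mu$ requires at least $2^{p-1}$ vectors. These bounds concern conditions expressed through the proper minimality (2) of a vector Lagrangian. They do not affect the scalar Lagrangian conditions of [5].

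For Pareto problems with $\ell_r$ errors, $1<r<\infty$, requiring sufficiency only for convex problems halves the logarithm of the least size, asymptotically. Restricting further to linear problems brings no additional gain on this scale. For $r=1$ we have shown only that the exponential growth rates of $N_{\rm lin}$ and $N_{\rm cvx}$ lie between $\sqrt{L/(L-1)}$ and $L/(L-1)$.
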